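# The Spectral Shape of Check-Hybrid GLDPC Codes Does Not Determine Their Minimum Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the typical minimum distance of a variable-regular, check-hybrid generalized low-density parity-check (GLDPC) ensemble cannot be recovered from its spectral shape. For every $k$, ensembles with very different distances are constructed which share, at every block length, their average stopping set spectra and all joint moments of order at most $k$ of their weight distributions. For every rational design rate, every sufficiently large variable node degree (three suffices at rate $1/2$) and every $\varepsilon>0$, there is such a pair in which one relative distance is at most $\varepsilon$ and the other is at least the Gilbert–Varshamov distance minus $\varepsilon$. Their stopping distances are also separated. For every variable node degree $q\ge2$, at a sufficiently small positive rate, there is such a family whose relative distances are $\varepsilon$-dense in $[0,1/2]$. The component codes are long. They depend on $k$ and $\varepsilon$, but not on the block length.

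## I. Introduction

The distance of Gallager's codes [1] and of Tanner's generalization [2] is usually studied through the ensemble average of the weight distribution. For GLDPC ensembles whose variable nodes (VNs) have a common degree $q$ and whose check nodes (CNs) are of several types, Paolini, Flanagan, Chiani and Fossorier [3] gave a simple formula for the exponent $G(\alpha)$ of this average, called the *spectral shape*. The component codes enter only through their weight enumerators. With stopping set enumerators in their place, the formula gives the stopping set spectral shapes. It was extended to doubly-generalized codes in [4].

The first zero $\alpha^*$ of $G$ is called the asymptotic relative minimum distance in [3]. What the first moment provides is a lower bound on the distance (see [5], which treats a closely related ensemble). Second moments were used for regular LDPC codes in [6], [7], and a statistical physics computation [8] indicates that average and typical spectra differ for irregular LDPC codes. These works leave two questions open. How far above $\alpha^*$ can the true distance be? Could a better formula, using the same enumerators or a few more moments, recover it?

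In this paper, both questions are answered by constructing *$k$-isospectral* ensembles. Such ensembles have the same three spectral shapes considered in [3], and the same joint moments of the weight distribution up to order $k$. The following statements are proved for every $k\geq1$ and $\varepsilon>0$.

- At every rational design rate $R\in(0,1)$, and for all sufficiently large $q$, there are two $k$-isospectral ensembles with relative distances at most $\varepsilon$ and at least $\delta_{\rm GV}(R)-\varepsilon$, where $\delta_{\rm GV}$ is the Gilbert–Varshamov (GV) distance. With a positive constant in place of $\delta_{\rm GV}(R)$, this holds for every $q\ge2$, and also for the stopping distance under optimal local decoding (Theorem 2).
- For every $q\ge2$, at a sufficiently small positive rate, a single $k$-isospectral family has relative distances within $\varepsilon$ of every point of $[0,1/2]$ (Theorem 3 and Corollary 1).

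Thus $\alpha^*$ can be improved by almost the entire GV distance, but no generally valid bound based on these data can achieve the improvement. We know of no earlier example, even for $k=1$, of GLDPC ensembles with equal average spectra and different typical relative distances.

Inequivalent block codes with equal enumerators are well known; see [9], [10] for enumerators of higher order. Such codes necessarily have the same minimum distance. Here a small difference between their extrinsic information transfer (EXIT) functions is amplified into a large difference between the distances of two ensembles. The amplification borrows the ideas of curve matching and of the area theorem for the erasure channel [11], [12]. The counting of codewords by their active CNs follows Barg, Mazumdar and Zémor [13], as does the range of rates in which the GV distance is reached.

## II. Preliminary Definitions

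All codes are binary and linear. As in [3], an ensemble is specified by a VN degree $q\ge2$ and finitely many CN types $t$. Type $t$ has a local code $C_t$ of length $s_t$, with minimum distance $r_t\geq 2$ and no idle bits, and carries a rational fraction $\rho_t$ of the edges. Its *redundancy* is $\tau_t=1-\dim C_t/s_t$. The design rate is $R=1-q\sum_t\rho_t\tau_t$.

A code of length $n$ is drawn by matching the $qn$ VN sockets to the $qn$ CN sockets uniformly at random. Only lengths for which every $qn\rho_t/s_t$ is an integer are considered. "With high probability" (w.h.p.) refers to $n\to\infty$ with the ensemble fixed.

Let $N_w$ be the number of codewords of weight $w$, and let $A^{(t)}$ be the weight enumerator of $C_t$. The formula of [3] for the exponent of $\mathbb E N_{\alpha n}$ can be written as
$$
G(\alpha)=(1-q)h(\alpha)+q\inf_{z>0}\Big\{\sum_t\frac{\rho_t}{s_t}\ln A^{(t)}(z)-\alpha\ln z\Big\},
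$$
where $h$ is the binary entropy in nats. We write $h_2$ for the entropy in bits and $\delta_{\rm GV}(R)=h_2^{-1}(1-R)$.

Under maximum *a posteriori* (MAP) erasure decoding, a stopping set of a local code $C$ is a union of supports of codewords. Let $\Phi_C(z)$ enumerate these sets by size. A set of VNs is a *stopping set* if its sockets form a local stopping set at every CN. The least size of a nonempty stopping set is denoted by $s_{\min}$, and the minimum distance by $d_{\min}$. The support of a codeword is a stopping set, so $s_{\min}\le d_{\min}$. Stopping sets under bounded distance (BD) local decoding, also considered in [3], depend on $C_t$ only through $s_t$ and $r_t$.

The *weight enumerator of genus $k$* of $C$ is the following polynomial in variables $z_y$, $y\in\mathbb F_2^k$:
$$
W_C=\sum_{c^1,\dots,c^k\in C}\ \prod_i z_{(c^1_i,\dots,c^k_i)} .
$$
It determines the length and the ordinary weight enumerator, hence also the dimension and the minimum distance.

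**Definition 1.** Two codes are *$k$-isospectral* if they have the same $W_C$ and the same $\Phi_C$. Two ensembles are *$k$-isospectral* if they have the same $q$ and the same edge fractions, and their corresponding local codes are $k$-isospectral.

Note that this relation between codes is preserved by direct sums, and by repeating every coordinate a fixed number of times.

**Lemma 1.** For every $n$, two $k$-isospectral ensembles have the same moments $\mathbb E[N_{w_1}\cdots N_{w_j}]$, $j\le k$. They also have the same expected number of MAP stopping sets, and of BD stopping sets, of each size.

*Proof.* A fixed $k$-tuple of words labels the VN sockets by elements of $\mathbb F_2^k$. The matching arranges these labels uniformly on the CN sockets. The probability that all $k$ words are codewords is therefore a coefficient of $\prod_t W_{C_t}^{qn\rho_t/s_t}$ divided by a multinomial coefficient. Summing over tuples gives the moments of order $k$, and $N_0=1$ gives those of lower order. The same argument applies to a single set of VNs and the local stopping set enumerators. ∎

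For a set $T$ of coordinates, let $C_T$ be the subcode of $C$ supported in $T$.

**Definition 2.** The *nullity function* of $C$ is $\nu_C(p)=\mathbb E\dim C_T$, where $T$ contains each coordinate independently with probability $p$.

If $C$ has length $s$, differentiation shows that $\nu_C'(p)/s$ is the probability that a uniformly chosen erased bit cannot be recovered when the other bits are erased independently with probability $p$. This is the erasure EXIT function [11]. It is nondecreasing and takes values in $[0,1]$.

We will use the standard expansion over subcodes
$$
\nu_C(p)=\sum_{0\ne U\le C}c_{\dim U}\,p^{|\mathrm{supp}\,U|},\qquad c_j=\prod_{i=1}^{j-1}(1-2^i). \tag{1}
$$
To obtain it, differentiate the Gaussian binomial identity $y^d=\sum_j\binom dj_2\prod_{i=0}^{j-1}(y-2^i)$ at $y=1$. This gives $\dim C_T=\sum_{0\ne U\le C_T}c_{\dim U}$, and (1) follows by taking expectations.

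## III. Isospectral Component Codes

In this section, $k$-isospectral codes with different nullity functions are constructed. The two enumerators are first matched separately.

**Lemma 2.** There are $(75,3)$ codes $Y,Y'$ without idle bits such that $\Phi_Y=\Phi_{Y'}$ and
$$
P(p):=\nu_{Y'}(p)-\nu_Y(p)=2\,(p^{46}-p^{48}-p^{54}+2p^{60}-p^{64}).
$$

*Proof.* Number the nonzero vectors of $\mathbb F_2^3$ from 1 to 7 by their binary expansions. The lines of the Fano plane are then 123, 145, 167, 246, 257, 347 and 356. Take generator matrices with the following column multiplicities.

| Code | Multiplicities of $1,\dots,7$ | Sums along the seven lines |
|---|---|---|
| $Y$ | 7, 1, 3, 5, 15, 15, 29 | 11, 27, 51, 21, 45, 37, 33 |
| $Y'$ | 3, 7, 5, 1, 11, 21, 27 | 15, 15, 51, 29, 45, 33, 37 |

Stopping sets are the supports of subcodes. Distinct subcodes have distinct supports, since every nonzero column occurs. A subcode of dimension one vanishes exactly on a line, and a subcode of dimension two vanishes exactly on a point. Both rows of the table contain the same fourteen numbers, so $\Phi_Y=\Phi_{Y'}$. The formula for $P$ follows from (1), with $c_1=1$ and $c_2=-1$. ∎

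Now consider a code $X$ with one *marked* coordinate. Let $W_X^{y}$ be the part of the sum $W_X$ in which the marked coordinate has pattern $y\in\mathbb F_2^k$. Let $X_0$ be the subcode that vanishes at the marked coordinate, and put $\pi_X=\nu_X-\nu_{X_0}$. Then $\pi_X(p)$ is the probability that $T$ supports a codeword whose marked bit is 1.

**Lemma 3.** For every $k$ there are marked codes $X,X'$, without idle bits and with minimum distance at least 8, such that $W_X^y=W_{X'}^y$ for all $y$, while $\pi_X(p)\ne\pi_{X'}(p)$ for $0<p<1$.

*Proof.* Put $m=k+2$. Let $x_0$ be a nonzero linear functional on $\mathbb F_2^{m+1}$, and let $b_1,\dots,b_m$ be a basis of $H=\ker x_0$.

A list $a_1,\dots,a_m$ of distinct nonzero vectors of $H$ defines a code with $m$ blocks. In block $i$, a message $v\in\mathbb F_2^{m+1}$ is encoded by the bits $x(v)$, where $x$ runs over the nonzero functionals with $x(a_i)=0$. Mark the coordinate $x_0$ of block 1. The codes $X$ and $X'$ are given by the lists
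$$
(b_1,\dots,b_{m-1},\,b_m)\qquad\text{and}\qquad(b_1,\dots,b_{m-1},\,b_1+\dots+b_{m-1}).
$$
A $j$-dimensional space $U$ of messages has support size
$$
\sum_{i=1}^m\Big(2^m-2^{m-j}\big(1+\mathbf 1[a_i\in U]\big)\Big). \tag{2}
$$
In particular, every nonzero message has weight at least $(m-1)2^{m-1}\ge8$.

Every proper sublist of either list is linearly independent. This gives the following property:

(∗) For each proper subset $I$ of $\{1,\dots,m\}$, some automorphism of $\mathbb F_2^{m+1}$ preserves $x_0$ and maps $(a_i)_{i\in I}$ in the first list to $(a_i)_{i\in I}$ in the second.

Regard a $k$-tuple of messages as a linear map $\varphi:\mathbb F_2^k\to\mathbb F_2^{m+1}$. Its pattern at coordinate $x$ is $x\circ\varphi$. Put $K=\ker\varphi$ and $K_i=\varphi^{-1}\{0,a_i\}$. The map $x\mapsto x\circ\varphi$ is a linear surjection from $a_i^\perp$ onto $K_i^\perp$. Hence the monomial contributed by block $i$ depends only on $K_i$.

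It therefore suffices to show that the number of maps $\varphi$ with prescribed $x_0\circ\varphi,K,K_1,\dots,K_m$ is the same for both lists. We use induction on the number of indices with $K_i=K$.

If there is no such index, the image of $\varphi$ contains every $a_i$ and has dimension at least $m-1>k$. Both counts are then zero. If $K_i=K$, start with the count in which $K_i$ is unrestricted, and subtract the counts in which $K_i$ takes each value other than $K$. The first count agrees for the two lists by (∗), and the others agree by induction.

Finally, (1) and (2) express $\pi_X(p)$ and $\pi_{X'}(p)$ as
$$
\sum_{U\not\le H}c_j\,p^{m(2^m-2^{m-j})}\prod_{i=1}^m\Big(1+\big(p^{-2^{m-j}}-1\big)\mathbf 1[a_i\in U]\Big),\qquad j=\dim U .
$$
Expand the product over subsets $I$. By (∗), each proper subset contributes equally for the two lists. The remaining term involves the spaces $U\not\le H$ that contain every $a_i$. For the first list only the whole space qualifies. For the second, two hyperplanes also qualify. Hence
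$$
\pi_{X'}(p)-\pi_X(p)=2c_m\,p^{m(2^m-2)}(1-p)^m\neq0. \qquad ∎
$$

The two pairs are combined by a substitution, which is a form of Brylawski's tensor product of matroids [14]. Let $Y[X]$ consist of all 75-tuples of codewords of $X$ whose marked bits form a codeword of $Y$.

**Theorem 1 (Isospectral codes with different EXIT functions).** The codes
$$
D=Y[X]\oplus Y'[X'],\qquad D'=Y[X']\oplus Y'[X]
$$
are $k$-isospectral and satisfy $\nu_D\ne\nu_{D'}$. They have no idle bits, and their minimum distance is at least 8.

*Proof.* The polynomial $W_{Y[X]}$ is obtained from $W_Y$ by substituting $W_X^y$ for $z_y$. It is thus unchanged when $X$ is replaced by $X'$. The same is true with $Y'$ in place of $Y$, so $W_D=W_{D'}$.

A set $(T_1,\dots,T_{75})$ is a stopping set of $Y[X]$ if and only if every $T_i$ is a stopping set of $X$ and
$$
I=\{i: T_i\text{ contains the marked coordinate}\}
$$
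is a stopping set of $Y$. Necessity follows by restricting codewords. For sufficiency, cover a given element of $T_i$ by a codeword of $X$ supported in $T_i$. If its marked bit is 0, extend it by zeros. Otherwise choose $y\in Y$ supported in $I$ with $y_i=1$. For each other $i'$ in the support of $y$, choose a codeword supported in $T_{i'}$ with marked bit 1, and use zeros elsewhere.

It follows that $\Phi_{Y[X]}$ depends on $Y$ only through its length and $\Phi_Y$. The same is true with $X'$ in place of $X$, so $\Phi_D=\Phi_{D'}$. It also follows that the set of all coordinates is a stopping set, so no bit is idle. The distance bound is inherited from $X$ and $X'$.

Projecting the subcode supported in a random set onto its marked bits gives
$$
\nu_{Y[X]}(p)=75\,\nu_{X_0}(p)+\nu_Y(\pi_X(p)).
$$
Therefore $\nu_{D'}-\nu_D=P(\pi_X)-P(\pi_{X'})$. As $p\to0$, the two arguments are distinct and tend to zero, and $P$ is strictly increasing near zero. The difference is thus nonzero for small $p>0$. ∎

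Mixing the two codes in varying proportions lets us choose where the difference becomes appreciable.

**Lemma 4.** Fix $q$ and $k$, and let $0<p_j^-<p_j<1$ for $1\le j\le\ell$. There are $\kappa>0$ and $k$-isospectral codes $D_0,\dots,D_\ell$ of some length $s$, without idle bits and with minimum distance at least 3, such that the functions $g_j=\nu_{D_j}/s$ satisfy, for $j\ge1$,
$$
g_j(p_j)-g_0(p_j)\ge3q\kappa,\qquad g_j'-g_0'\le\kappa\ \text{ on }[0,p_j^-]. \tag{3}
$$

*Proof.* After exchanging $D$ and $D'$ if necessary, the polynomial $\Delta=\nu_{D'}-\nu_D$ has lowest term $cp^b$ with $c>0$ and $b\ge1$. Repeating every coordinate $\mu$ times replaces it by $\Delta_\mu(p)=\Delta(p^\mu)$.

As $\mu\to\infty$, we have $\Delta_\mu(p_j)\sim cp_j^{b\mu}$, whereas $|\Delta'_\mu|=O(\mu(p_j^-)^{b\mu-1})$ on $[0,p_j^-]$. Fix $\mu$ such that, for every $j$, $\Delta_\mu(p_j)>0$ and $|\Delta_\mu'|\le\Delta_\mu(p_j)/(6q)$ on that interval.

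Let $\Lambda=\max_j\Delta_\mu(p_j)$. Choose positive integers $t_j$ with $\Lambda\le t_j\Delta_\mu(p_j)\le2\Lambda$, and put $t_0=0$ and $t=\max_jt_j$. Let $D_j$ be the direct sum of $t_j$ copies of the repeated $D'$ and $t-t_j$ copies of the repeated $D$. Then $g_j-g_0=t_j\Delta_\mu/s$, and (3) holds with $\kappa=\Lambda/(3qs)$. ∎

## IV. Construction of the Ensembles

The codes $D_j$ will occupy a small fraction of the edges. All other CNs use long codes of the following kind.

**Lemma 5.** Let $\tau\in(0,1)$ be rational. For all large $S$ with $\tau S$ integral, there is a code of length $S$ and redundancy $\tau$, without idle bits, whose weight distribution satisfies
$$
A_w\le2S\binom Sw2^{-\tau S}\qquad(1\le w\le S). \tag{4}
$$
Its minimum distance is at least $(h_2^{-1}(\tau)-o(1))S$.

*Proof.* Choose a uniform $\tau S\times S$ parity-check matrix. By Markov's inequality, (4) fails for some $w$ with probability at most $1/2$. The probability of dependent rows or an idle bit is at most $(S+1)2^{\tau S-S}$. The distance bound follows from (4). ∎

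The next lemma is a variant of the usual estimate for small weights (compare [13, Theorem 5]). Its constant is independent of the CN lengths. It is proved in Appendix A.

**Lemma 6.** For $q\ge2$ and $\beta>0$ there is $\theta(\beta)>0$, depending only on $q$ and $\beta$, such that the following holds w.h.p. in every ensemble of VN degree $q$. Every nonempty set $Z$ of at most $\theta(\beta)n$ VNs sends more than $|Z|/4$ edges to CNs that receive fewer than $\max\{3,\beta s_t\}$ edges from $Z$, where $s_t$ is the length of the CN concerned.

For $0<\delta<1/2$, define
$$
F_\delta(u)=u^q\,h_2\big(\min\{\delta/u^q,\,1/2\}\big),\qquad F_\delta(0)=0 .
$$
A set of $u^qn$ VNs supports at most $2^{nF_\delta(u)}$ words of weight at most $\delta n$.

Fix a rational $R\in(0,1)$. The function $u^q+qu^{q-1}(1-u)$ increases from 0 to 1 on $[0,1]$. Let $u_R$ be the point at which it equals $1-R$. For $0<a<u_R$, put
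$$
\tau_a=\frac{1-R-a^q}{q(1-a)},\qquad
L_a(u)=\begin{cases}u^q,&u\le a,\\ a^q+q\tau_a(u-a),&u>a.\end{cases}
$$
Note that $a^{q-1}<\tau_a<1$.

**Proposition 1.** Let $a\in(0,u_R)$ and $u_1,\dots,u_\ell\in(0,a]$ be rational. Let $0<v_j<u_j$ for $j\ge1$, and let $a<v_0<\tau_a^{1/(q-1)}$. Suppose that $\delta_0,\dots,\delta_\ell\in(0,1/2)$ satisfy
$$
F_{\delta_j}(u)<L_a(u)\qquad\text{for all }u\in[v_j,1]. \tag{5}
$$
Then for every $k$ and $\varepsilon>0$ there are $k$-isospectral ensembles $\mathcal M_0,\dots,\mathcal M_\ell$, of VN degree $q$ and design rate $R$, such that w.h.p.:

1. $d_{\min}>\delta_jn$ in $\mathcal M_j$, for $j\geq 0$;
2. $d_{\min}\le(u_j^q/2+\varepsilon)n$ in $\mathcal M_j$, for $j\ge1$;
3. $s_{\min}\ge\big((v_0-a)h_2^{-1}(\tau_a)-\varepsilon\big)n$ in $\mathcal M_0$.

The ensembles differ in only one CN type, whose edge fraction is less than $\varepsilon$.

*Proof.* **Step 1: the CN types.** Apply Lemma 4 with $p_j^-=v_j^{q-1}$ and $p_j=u_j^{q-1}$. In $\mathcal M_j$, a small rational fraction $\gamma$ of the edges goes to *short* CNs with local code $D_j$. For $\gamma\le u\le1$, define
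$$
x_j(u)=\big(u-\gamma+\gamma g_j'(u^{q-1})\big)^{q-1},\qquad
Q_j(u)=u^q-q\gamma\big(u^{q-1}-g_j(u^{q-1})\big).
$$
Each $x_j$ is continuous and nondecreasing, and $x_j(u)\le u^{q-1}$.

Choose a nondecreasing step function $\tau$ on $(\gamma,a]$, with rational values and with rational breakpoints that include the $u_j$, such that
$$
x_0(u)+q\kappa\gamma\le\tau(u)\le x_0(u)+2q\kappa\gamma . \tag{6}
$$
Extend it to $(a,1]$ by the rational constant $\tau_*$ for which
$$
L(u):=q\int_\gamma^u\tau(t)\,dt\qquad\text{satisfies}\qquad L(1)=1-R.
$$
Each step of $\tau$ defines a *long* CN type. Its edge fraction is the width of the step, its redundancy is the height, and its local code is given by Lemma 5 with a common length $S$. The long types are the same for all $j$. The ensembles are therefore $k$-isospectral and have design rate $R$.

As $\gamma\to0$, we have $\tau_*=\tau_a+O(\gamma)$ and $L=L_a+O(\gamma)$ uniformly. Fix $\gamma<\min\{\varepsilon,v_0,\dots,v_\ell\}$ so small that:

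- (a) $\tau$ is nondecreasing on $(\gamma,1]$, with values in $(0,1)$;
- (b) $2\gamma\le\theta(1/s)$ and $h_2^{-1}(\tau_*)>h_2^{-1}(\tau_a)-\varepsilon$;
- (c) $F_{\delta_j}<L$ on $[v_j,1]$, for all $j$;
- (d) $\tau\ge x_j+\kappa\gamma$ on $(\gamma,v_j]$, for all $j$;
- (e) $L(u_j)<Q_j(u_j)$, for $j\ge1$.

Conditions (a)–(c) follow from these limits and (5). For $j\ge1$, (3) gives $x_j\le x_0+(q-1)\kappa\gamma$ on $[\gamma,v_j]$, so (d) follows from (6). For $j=0$, it follows from (6) and $v_0^{q-1}<\tau_a$.

For (e), Taylor expansion gives $qx_0=Q_0'+O(\gamma^2)$. Also $Q_0(\gamma)=O(\gamma^2)$, because $0\le g_0(p)\le p$. Hence (6) and (3) give
$$
L(u_j)\le Q_0(u_j)+2q^2\kappa\gamma+O(\gamma^2),\qquad Q_j(u_j)\ge Q_0(u_j)+3q^2\kappa\gamma ,
$$
which proves (e) for small $\gamma$.

By Lemma 5 there is $\beta>0$, independent of $S$, such that for large $S$ every local code has minimum distance at least $\max\{3,\beta s_t\}$. Put $\zeta=\kappa\gamma/3$. Choose
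$$
0<\xi\le\min\{\gamma,\ \theta(\beta)/(4q)\}
$$
so that every $x_j$ varies by at most $\zeta$ on intervals of length $\xi$. A tolerance $\eta>0$ is then taken sufficiently small, and finally $S$ sufficiently large. From now on we work in a fixed $\mathcal M_j$.

**Step 2: properties of the graph.** For a set $\mathcal A$ of long CNs, we use the following notation.

- $u(\mathcal A)=\gamma+S|\mathcal A|/(qn)$ is the fraction of edges that end in $\mathcal A$ or at short CNs.
- $V(\mathcal A)$ is the set of VNs all of whose edges end in $\mathcal A$ or at short CNs.
- $V'(\mathcal A)$ is the set of VNs in $V(\mathcal A)$ that no single short CN can recover when exactly $V(\mathcal A)$ is erased.
- $r(\mathcal A)=\sum_c\big(|T_c|-\dim (D_j)_{T_c}\big)$, where $c$ runs over the short CNs and $T_c$ is the set of sockets of $c$ attached to $V(\mathcal A)$.
- $E(\mathcal A,\mathcal B)$ is the number of edges between $V'(\mathcal A)$ and a subset $\mathcal B\subseteq\mathcal A$.

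Appendix B shows that, for large $S$, the following estimates hold w.h.p. for all $\mathcal B\subseteq\mathcal A$ simultaneously, with $u=u(\mathcal A)$:
$$
\begin{aligned}
\big||V(\mathcal A)|-u^qn\big|&\le\eta n,\\
\big|r(\mathcal A)-(u^q-Q_j(u))n\big|&\le\eta n,\\
\big|E(\mathcal A,\mathcal B)-S|\mathcal B|\,x_j(u)\big|&\le\eta n .
\end{aligned} \tag{7}
$$

None of these objects depends on the order of the edges at the long CNs. Condition on everything except these orders, and assume (7). The orders are independent and uniform. By (4), a given nonzero assignment of bits to the edges of a long CN $c$, of redundancy $\tau_c$, is accepted with probability at most
$$
2S\,2^{-\tau_cS}. \tag{8}
$$

Call $c\in\mathcal A$ *exceptional for $\mathcal A$* if it receives at most $(\tau_c-\zeta)S$ edges from $V'(\mathcal A)$, and these edges support a nonzero local codeword. By (8), this has probability at most $2S2^{-\zeta S}$, independently for different $c$. There are at most $3^{qn/S}$ pairs $\mathcal B\subseteq\mathcal A$. Thus the probability that some $\mathcal A$ has at least $\xi qn/(2S)$ exceptional CNs is at most
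$$
\big[\,3\,(2S2^{-\zeta S})^{\xi/2}\big]^{qn/S}.
$$
For large $S$ this tends to zero.

**Step 3: stopping sets meet many CNs.** Let $Z$ be a nonempty stopping set. Let $\mathcal A$ be its *active set*, that is, the set of long CNs adjacent to it, and put $u=u(\mathcal A)$. Then $Z\subseteq V'(\mathcal A)$. We claim that w.h.p. every such $Z$ satisfies
$$
u(\mathcal A)>v_j. \tag{9}
$$

Suppose first that $u\le\gamma+\xi$. Counting edges gives $|Z|\le un\le\theta(1/s)n$. Every short CN adjacent to $Z$ receives at least three of its edges, and at most $\xi qn$ of its edges go to long CNs. Lemma 6 with parameter $1/s$ therefore gives $|Z|<4\xi qn\le\theta(\beta)n$. This contradicts Lemma 6 with parameter $\beta$, since every CN adjacent to $Z$ receives at least $\max\{3,\beta s_t\}$ edges from it.

Suppose next that $\gamma+\xi<u\le v_j$. By (a), (d) and the choice of $\xi$, we have $\tau(t)\ge x_j(u)+2\zeta$ for all $t>u-\xi$. Long CNs of smaller redundancy thus carry an edge fraction of at most $u-\xi-\gamma$, while $\mathcal A$ carries $u-\gamma$. So at least $\xi qn/S$ members of $\mathcal A$ have redundancy at least $x_j(u)+2\zeta$.

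Let $\mathcal B$ consist of those among them that are not exceptional, so that $|\mathcal B|\ge\xi qn/(2S)$. At each CN of $\mathcal B$, the edges from $Z$ support a nonzero local codeword. Each therefore receives more than $(x_j(u)+\zeta)S$ edges from $V'(\mathcal A)$. Hence
$$
E(\mathcal A,\mathcal B)-S|\mathcal B|\,x_j(u)>\zeta\xi qn/2 ,
$$
which contradicts (7) for small $\eta$. This proves (9).

**Step 4: lower bounds.** By (c) and compactness, $L-F_{\delta_j}\ge2\omega$ on $[v_j,1]$ for some $\omega>0$. Fix $\mathcal A$ with $u=u(\mathcal A)>v_j$. For small $\eta$, (7) and the uniform continuity of $F_{\delta_j}$ show that $V(\mathcal A)$ supports at most $2^{n(F_{\delta_j}(u)+\omega)}$ words of weight at most $\delta_jn$.

Since $\tau$ is nondecreasing, $\sum_{c\in\mathcal A}\tau_cS\ge nL(u)$. By (8), a word with active set $\mathcal A$ is a codeword with probability at most $(2S)^{qn/S}2^{-nL(u)}$. Summing over at most $2^{qn/S}$ sets $\mathcal A$, the expected number of these codewords is at most
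$$
(4S)^{qn/S}\,2^{-\omega n},
$$
which tends to zero for large $S$. Together with (9), this proves assertion 1.

In $\mathcal M_0$, (9) shows that a nonempty stopping set is adjacent to more than $(v_0-a)qn/S$ CNs of redundancy $\tau_*$. By (b) and Lemma 5, each receives at least $(h_2^{-1}(\tau_a)-\varepsilon)S$ of its edges. Dividing the total by $q$ proves assertion 3.

**Step 5: upper bound.** Let $j\ge1$, and let $\mathcal A$ consist of all long CNs belonging to the steps in $(\gamma,u_j]$. On words supported in $V(\mathcal A)$, the short CNs impose at most $r(\mathcal A)$ independent equations. The CNs in $\mathcal A$ impose at most $nL(u_j)$, and the other CNs impose none. By (7), the subcode supported in $V(\mathcal A)$ has dimension at least
$$
n\big(Q_j(u_j)-L(u_j)-2\eta\big).
$$
For small $\eta$, this tends to infinity by (e). The average weight of the nonzero words of this subcode is then at most $(1+o(1))|V(\mathcal A)|/2$, which proves assertion 2. ∎

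## V. Minimum Distance of Isospectral Ensembles

It remains to choose parameters satisfying (5). For $u^q\le2\delta$ we have $F_\delta(u)=u^q$. For $u^q>2\delta$ we have $F_\delta(u)<u^q$ and
$$
F_\delta'(u)=-qu^{q-1}\log_2\Big(1-\frac{\delta}{u^q}\Big)=\frac q{\ln2}\sum_{i\ge1}\frac{\delta^i}{i}\,u^{q-1-qi}. \tag{10}
$$
All exponents of $u$ in the sum are negative, so $F_\delta$ is concave in this range.

**Lemma 7.** If $0<v\le a<u_R$ and $0<2\delta<v^q$, then $F_\delta<L_a$ on $[v,1]$.

*Proof.* On $[v,a]$ we have $F_\delta(u)<u^q=L_a(u)$. For $u>a$, monotonicity in $\delta$ and concavity give
$$
F_\delta(u)\le F_{a^q/2}(u)\le a^q+qa^{q-1}(u-a)<L_a(u). \qquad ∎
$$

Define
$$
\delta_q(R)=\sup\{\delta:\ F_\delta(u)\le(1-R)u\ \text{ for all }u\in[0,1]\},
$$
$$
\sigma_q(R)=\Big(\frac{1-R}{q}\Big)^{1/(q-1)}h_2^{-1}\Big(\frac{1-R}{q}\Big).
$$
The first quantity is the distance estimate that results from [13, Theorem 7]. It is positive because $F_\delta(u)\le\min\{u^q,h_2(\delta)\}$. Taking $u=1$ shows that it is at most $\delta_{\rm GV}(R)$. Equality holds when
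$$
q\,\log_2\frac1{1-\delta_{\rm GV}(R)}\ \ge\ 1-R. \tag{11}
$$
Indeed, for $\delta=\delta_{\rm GV}(R)$, condition (11) says that $F_\delta'(1)\ge F_\delta(1)=1-R$. Concavity then gives $F_\delta(u)\le(1-R)u$ for $u^q\ge2\delta$. The inequality extends to smaller $u$ because $F_\delta(u)/u$ is increasing there.

**Theorem 2 (Separation of isospectral ensembles).** Let $q\ge2$, $k\ge1$ and $\varepsilon>0$, and let $R\in(0,1)$ be rational. There are $k$-isospectral ensembles $\mathcal M_0,\mathcal M_1$, of VN degree $q$ and design rate $R$, such that w.h.p.
$$
\begin{aligned}
&d_{\min}\ge(\delta_q(R)-\varepsilon)n\quad\text{and}\quad s_{\min}\ge(\sigma_q(R)-\varepsilon)n&&\text{in }\mathcal M_0,\\
&s_{\min}\le d_{\min}\le\varepsilon n&&\text{in }\mathcal M_1 .
\end{aligned}
$$
They differ in only one CN type, whose edge fraction is less than $\varepsilon$. Under (11), and hence for all large $q$, we have $\delta_q(R)=\delta_{\rm GV}(R)$.

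*Proof.* Choose $0<\delta_0<\delta<\delta_q(R)$ with $\delta_0>\delta_q(R)-\varepsilon$. We first check that $F_{\delta_0}(u)<(1-R)u$ on $(0,1]$. For $u^q>2\delta_0$, this follows from $F_{\delta_0}(u)<F_\delta(u)$. For $u^q\le2\delta_0$, it follows from $u^{q-1}<(2\delta)^{(q-1)/q}\le1-R$.

Fix $v_0$ slightly below $((1-R)/q)^{1/(q-1)}$. As $a\to0$, we have $\tau_a\to(1-R)/q$ and $L_a(u)\to(1-R)u$ uniformly. Thus a small rational $a$ satisfies $a<v_0<\tau_a^{1/(q-1)}$, condition (5) for $j=0$, and
$$
a^q<\varepsilon,\qquad (v_0-a)h_2^{-1}(\tau_a)>\sigma_q(R)-\varepsilon/2 .
$$
Take $\ell=1$, $u_1=a$, $v_1=a/2$ and $\delta_1=v_1^q/4$. Lemma 7 gives (5) for $j=1$. Now apply Proposition 1 with $\varepsilon/2$. ∎

Note that $\mathcal M_1$ has, w.h.p., a codeword of weight between $\delta_1n$ and $\varepsilon n$. By Markov's inequality, the common spectral shape cannot be negative throughout $[\delta_1,\varepsilon]$. Hence $\alpha^*\le\varepsilon$ for both ensembles.

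More generally, consider any bound on the typical relative distance that is valid for all ensembles and depends only on the data in Lemma 1. If it is a lower bound, it is at most $\varepsilon$ for $\mathcal M_0$. If it is an upper bound, it is at least $\delta_q(R)-\varepsilon$ for $\mathcal M_1$. Under (11), a larger constant than $\delta_q(R)$ in Theorem 2 would give binary codes asymptotically above the GV bound.

**Theorem 3 (Prescribed distances).** Let $q,k,\varepsilon,R$ be as in Theorem 2, and let $d_1,\dots,d_\ell\in(0,u_R^q/2)$. There are $k$-isospectral ensembles $\mathcal M_1,\dots,\mathcal M_\ell$, of VN degree $q$ and design rate $R$, such that w.h.p.
$$
|d_{\min}/n-d_j|\le\varepsilon\qquad\text{in }\mathcal M_j .
$$
They differ in only one CN type, whose edge fraction is less than $\varepsilon$.

*Proof.* Choose rational $u_j\in(0,u_R)$ with $|u_j^q/2-d_j|<\varepsilon/2$, and put $a=\max_ju_j$. Choose positive $v_j<u_j$ and $\delta_j<v_j^q/2$ with $\delta_j>d_j-\varepsilon$. Take any $v_0\in(a,\tau_a^{1/(q-1)})$ and put $\delta_0=\delta_1$. Lemma 7 gives (5) for all $j$, and Proposition 1 applies with $\varepsilon/2$. ∎

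Since $u_R\to1$ as $R\to0$, we obtain the following corollary.

**Corollary 1.** Let $q\ge2$, $k\ge1$ and $\varepsilon>0$. For every sufficiently small rational $R>0$, there is a finite family of $k$-isospectral ensembles, of VN degree $q$ and design rate $R$, with the following property. For each $d\in[0,1/2]$, some member satisfies $|d_{\min}/n-d|\le\varepsilon$ w.h.p.

By the Plotkin bound, the interval $[0,1/2]$ cannot be enlarged.

Note that the distance statements of this section also hold for Tanner ensembles, which have a single CN type, if decomposable local codes are allowed. Fix an admissible length $n_0$ and take the direct sum of the local codes of all CNs at that length. For multiples of $n_0$, the Tanner ensemble with this local code coincides with the original ensemble.

## VI. Examples

**Example 1 (Component codes for $k=1$).** Lemma 3 gives two $(21,4)$ codes with $\pi_{X'}-\pi_X=6p^{18}(1-p)^3$. The codes $D$ and $D'$ are then $(3150,456)$ codes. They agree in all three local enumerators used in [3], but have different EXIT functions.

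**Example 2 (Degree three, rate one half).** Here $\delta_{\rm GV}\approx0.11003$, and the left side of (11) is about $0.5045$. Also $\sigma_3(1/2)\approx0.01005$. Theorem 2 gives an ensemble with $d_{\min}\ge0.11n$ and $s_{\min}\ge0.01n$, and a $k$-isospectral ensemble with $d_{\min}\le10^{-9}n$, all w.h.p. Since $u_R=1/2$, Theorem 3 approximates any finite list of relative distances in $(0,1/16)$ with a single spectral shape.

**Example 3 (Degree two).** For $q=2$ we have $u_R=1-\sqrt R$. At rate $1/100$, Theorem 3 covers the interval $(0,0.405)$.

## VII. Conclusion

It has been shown that the spectral shapes of a check-hybrid GLDPC ensemble, together with any fixed number of moments of its weight distribution, determine neither its typical minimum distance nor its typical MAP stopping distance. Under (11), the same data are compatible with a relative distance near zero and with one that is at least nearly the GV distance. At low rates, they are compatible with approximately every distance allowed by the Plotkin bound. The construction uses long local codes and finely tuned redundancies. It makes no claim about the tightness of $\alpha^*$ for particular ensembles such as regular LDPC codes or Tanner codes with Hamming CNs.

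## Appendix A: Proof of Lemma 6

Let $w=|Z|$, $\alpha=w/n$, $B=2^{1/\beta}$ and $z=\alpha^{1/3}/B$. Put $d_t=\max\{3,\lceil\beta s_t\rceil\}$. Then
$$
\sum_{i\ge d_t}\binom{s_t}iz^i\le2^{s_t}z^{d_t}\le(Bz)^{d_t}\le\alpha . \tag{12}
$$

A fixed $Z$ is attached to a uniform set of $qw$ CN sockets. If $Z$ violates the lemma, this set splits into two parts. The first has $f\le w/4$ sockets. The second meets every CN in either no sockets or at least $d_t$ sockets.

There are at most $\binom{qn}f\le e^{qw}\alpha^{-f}$ choices for the first part. There are at most $qn$ CNs, so by (12) the number of choices for the second part is at most
$$
(1+\alpha)^{qn}z^{-(qw-f)}\le e^{qw}B^{qw}\alpha^{-(qw-f)/3}.
$$
Moreover, $f$ takes at most $2^w$ values, and
$$
\binom nw\Big/\binom{qn}{qw}\le\binom nw^{1-q}\le\alpha^{(q-1)w}.
$$
The expected number of violating sets of size $w$ is therefore at most
$$
\big(2e^{2q}B^q\alpha^{2q/3-7/6}\big)^w\le\big(2e^{2q}B^q\alpha^{1/6}\big)^w .
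$$
Take $\theta(\beta)=(4e^{2q}B^q)^{-6}$. For $w\le\theta(\beta)n$, the bound is at most $2^{-w}$, and for each fixed $w$ it tends to zero. Its sum over $1\le w\le\theta(\beta)n$ thus tends to zero by dominated convergence. ∎

## Appendix B: Proof of the Estimates (7)

Fix $\mathcal B\subseteq\mathcal A$ and put $u=u(\mathcal A)$. The three quantities in (7) are sums over VNs, short CNs and sockets of $\mathcal B$, respectively. Each summand is determined by exposing a number of edges bounded in terms of $q$ and $s$, since no exposure needs to continue through a long CN. Up to an error $O(1/n)$ in total variation, the exposed endpoints are independent and uniform, and no VN or short CN is met twice.

In this independent model, the expectations are as follows.

- A VN belongs to $V(\mathcal A)$ with probability $u^q$.
- The sockets of a short CN belong to $T_c$ independently with probability $u^{q-1}$. Each of the $\gamma qn/s$ short CNs thus contributes $s(u^{q-1}-g_j(u^{q-1}))$ to the mean of $r(\mathcal A)$.
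- The VN attached to a given socket of $\mathcal B$ lies in $V'(\mathcal A)$ exactly when each of its other $q-1$ edges ends either in $\mathcal A$ or at a short CN that cannot recover it. For each edge independently, these alternatives have probabilities $u-\gamma$ and $\gamma g_j'(u^{q-1})$. The resulting probability is $x_j(u)$.

The true expectations therefore differ from the values in (7) by $O(1)$, uniformly in $\mathcal A$ and $\mathcal B$.

Now exchange the CN endpoints of two edges. Only the two VNs involved can enter or leave $V(\mathcal A)$, and at most $2q$ of the sets $T_c$ change. At most $2+2qs$ VNs, including those two, can change their contribution to $E(\mathcal A,\mathcal B)$. Each of the three quantities thus changes by at most $\Gamma=2q(1+qs)$, which does not depend on $S$.

Consequently, the martingale that exposes the $qn$ edges one at a time has increments bounded by $\Gamma$. By Azuma's inequality [15], each quantity deviates from its mean by more than $\eta n/2$ with probability at most
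$$
2\exp\Big(-\frac{\eta^2n}{8q\Gamma^2}\Big).
$$
There are at most $3^{qn/S}$ pairs $\mathcal B\subseteq\mathcal A$. A union bound proves (7) whenever $S>8q^2\Gamma^2\eta^{-2}\ln3$. ∎
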